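# One Representative Set for a Whole Range of SVM Penalties: Nearly Tight Size Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Tuning a support vector machine (SVM) means training it for many values of the penalty $C$. We ask how small a single weighted subset of the data can be if, for every $C\le\bar C$, the SVM trained on it must be within a factor $1+\varepsilon$ of optimal on the full data. Suppose that the $N$ feature vectors lie in the unit ball, within an inverse-polynomial distance of a $d$-dimensional subspace, and let $W$ be the optimal value at $\bar C$. We prove that
$$\tilde O\big(d\,\varepsilon^{-1/2}+d^{3/4}(\bar C/\varepsilon)^{1/2}W^{-1/4}\big)$$
vectors suffice. For a fixed Gaussian kernel on bounded inputs of any fixed dimension, with $\bar C$ proportional to $N$, this is $\tilde O(\sqrt{N/\varepsilon})$. For the linear kernel we prove a lower bound that matches up to logarithmic factors. The match requires small $\varepsilon$, a dimension between $O(\log(N\bar C/\varepsilon))$ and $\bar C$, a value $W$ between $4$ and $\bar C$ divided by a polylogarithm, and $\varepsilon N\le\bar C\le NW$. Our construction solves the full SVM at many values of $C$, so the results concern the size of the subset and not training speed.

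## 1 Introduction

Large training sets make SVMs expensive, and a search over hyper-parameters multiplies the expense. Nandan, Khargonekar and Talathi (2013) proposed to replace the data, once per kernel, by a weighted set of approximate extreme points, and to reuse that set for every $C$. It worked well in their experiments. Their guarantee on the resulting solution (their Corollary 4) needs an extra assumption on its dual variables, and they give no bound on the size of the set. This leaves open how far such a reduction can go.

Consider feature vectors $z_1,\dots,z_N$ in a Hilbert space and labels $y_i\in\{-1,1\}$. Throughout, $\|z_i\|\le1$ and both labels occur. The *margin* of vector $i$ is $y_i(\langle w,z_i\rangle+b)$, and its loss is $\ell_i(w,b)=\max\{0,1-y_i(\langle w,z_i\rangle+b)\}$. The full and weighted objectives are
$$F_C(w,b)=\tfrac12\|w\|^2+\frac CN\sum_i\ell_i(w,b),\qquad F^\beta_C(w,b)=\tfrac12\|w\|^2+\frac CN\sum_i\beta_i\ell_i(w,b).$$
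Write $\mathrm{OPT}(C)=\min F_C$. Fix $\bar C\ge1$ and $0<\varepsilon\le1$. Let $\Lambda=\log_2(2N\bar C/\varepsilon)$, and let $\tilde O$ hide powers of $\Lambda$.

*We call weights $\beta\ge0$ a representative set if, for every $C\in(0,\bar C]$, every minimizer $(\tilde w,\tilde b)$ of $F_C^\beta$ satisfies*
$$F_C(\tilde w,\tilde b)\le(1+\varepsilon)\,\mathrm{OPT}(C).\tag{1}$$
Its size is the number of nonzero weights. We prove the following.

- Data of numerical rank at most $d$ (defined in Section 3.1) have a representative set of size $\tilde O\big(d\varepsilon^{-1/2}+d^{3/4}(\bar C/\varepsilon)^{1/2}\mathrm{OPT}(\bar C)^{-1/4}\big)$.
- Take a fixed Gaussian kernel, bounded inputs of fixed dimension, and $\bar C/N$ constant, as in the experiments of Nandan et al. Then the size is $\tilde O(\sqrt{N/\varepsilon})$. It is $\tilde O(N^{1/4}/\sqrt\varepsilon)$ if $\mathrm{OPT}(\bar C)=\Omega(N)$. The input dimension affects only the logarithmic factors.
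- For the linear kernel, in the parameter range of Corollary 7, the worst-case size is $\min\{N,\ d^{3/4}(\bar C/\varepsilon)^{1/2}\mathrm{OPT}(\bar C)^{-1/4}\}$ up to powers of $\Lambda$.

The contributions are of two kinds:

- *Theoretical:* Theorems 1 and 2 give conditions on the weights that imply (1). Theorem 6 gives the lower bound.
- *Algorithmic:* Theorems 3 and 4 give a randomized construction of sparse weights meeting these conditions.

Section 2 reviews earlier work. Section 3 states and analyzes the conditions, and Section 4 constructs the weights. Section 5 presents the hard datasets. Section 6 discusses the limits of the results.

## 2 Related Work

Work on reducing SVM training sets falls into two groups, according to what is preserved.

### 2.1 Preserving the objective

*Strong coresets* approximate $F_C$ at every $(w,b)$. Worst-case sampling bounds grow at least linearly in $C$ (Curtin et al., 2019; Alishahi and Phillips, 2024), so they give no reduction when $C$ is proportional to $N$. Smaller sets exist under conditions on the data (Tukan et al., 2020; Mai et al., 2021). In fixed dimension $d$, the optimal size of an additive-error sketch is about $\varepsilon^{-2d/(d+3)}$ (Li et al., 2023). This exponent approaches that of random sampling as $d$ grows.

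Strong coresets cannot achieve our bounds. The following example adapts the isolation arguments of Munteanu et al. (2018) and Curtin et al. (2019). Take $C=N$, one negative vector at the origin with weight $\beta_0$, and $N-1$ positive unit vectors in dimension $O(\log N)$ with pairwise inner products at most $1/2$. Accuracy at $(w,b)=(0,2)$ forces $\beta_0\le1+\varepsilon$. If a positive vector $z_i$ is dropped, then at $(-2z_i,2)$ we have $F_C=6$ and $F^\beta_C\le5+3\varepsilon$. So for $\varepsilon<1/9$ every positive vector must be kept.

### 2.2 Preserving the solution

*For one value of $C$*, Carathéodory's theorem preserves the optimality conditions with $O(d)$ vectors. Core sets for a single solution underlie the methods of Tsang et al. (2005) and Gärtner and Jaggi (2009). Blum et al. (2016) study small sets of approximate extreme points.

*The regularization path* (Hastie et al., 2004) can have exponentially many bends (Gärtner et al., 2012). Approximate paths need only about $\varepsilon^{-1/2}$ stored solutions (Giesen et al., 2012; Mairal and Yu, 2012). These results do not control a subset's own solution between the stored values of $C$, where it may incur loss on omitted vectors. We know of no earlier tight bound for (1).

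We borrow three ideas. The random walk of Section 4 is the sub-isotropic rounding of Bansal and Garg (2017) and Bansal (2019). The first net in Section 3.1 follows Zhang (2002). The repeated folding in Section 5 is in the spirit of Klee and Minty (1972) and Gärtner et al. (2012). We prove the versions that we use.

## 3 Analysis of balanced weights

We first define a class of weights, and then prove that their SVM solutions are accurate.

### 3.1 Definition of balanced weights

The data have *numerical rank at most $d$*, where $d\ge1$, if some orthogonal projection $\Pi$ of rank at most $d$ satisfies
$$\|z_i-\Pi z_i\|\le\rho:=\frac1{12(N+\bar C)^2}\quad\text{for all }i.$$
We assume this in Sections 3 and 4. Put $Q=\bar C/\sqrt{\mathrm{OPT}(\bar C)}$.

Two vectors with opposite labels have total loss at least $2-2\|w\|$, so $\mathrm{OPT}(C)\ge\min\{1/8,C/N\}$. Also, $\mathrm{OPT}(\kappa C)\ge\kappa\,\mathrm{OPT}(C)$ for $0<\kappa\le1$. Hence
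$$Q\le3(N+\bar C),\qquad C\le Q\sqrt{\mathrm{OPT}(C)}\quad\text{for }C\le\bar C.\tag{2}$$

**The grid.** Fix $h\in[1/N,1/2]$ and an integer $m\in[1,N]$. Let $C_t=\bar C(1-h)^t$ and $T=\lceil\Lambda/h\rceil$, so that $C_T\le\varepsilon/(2N)$. For $0\le t<T$, choose a minimizer $(w_t,b_t)$ of $F_{C_t}$. The optimality conditions give $\alpha^t\in[0,1]^N$ with
$$w_t=\frac{C_t}N\sum_i\alpha^t_iy_iz_i,\qquad\sum_i\alpha_i^ty_i=0.\tag{3}$$
Here $\alpha_i^t=0$ if the margin exceeds $1$, and $\alpha_i^t=1$ if it is below $1$. Put $B_t=\sqrt{2\,\mathrm{OPT}(C_t)}\ge\|w_t\|$ and $\delta_t=3hB_t$.

If vector $i$ has margin $u$ at $(w,b)$, define its *gap* as
$$e^t_i(w,b)=\ell_i(w,b)-\alpha^t_i(1-u)=\max\{(1-\alpha^t_i)(1-u),\ \alpha^t_i(u-1)\}.$$
The gap is nonnegative, is $1$-Lipschitz in $u$, and vanishes at $(w_t,b_t)$.

**Lists.** Fix $t$ and a sign, and consider the points $(w_t,b_t\pm\lambda)$ for $\lambda\ge0$. A vector with margin exactly $1$ at $(w_t,b_t)$ has gap $a_i\lambda$ for some $a_i\ge0$. List these vectors by decreasing $a_i$. Every other vector has gap $\max\{0,\lambda-a_i'\}$ for some $a_i'\in(0,\infty]$. List these by increasing $a'_i$.

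This gives $4T$ lists in all. For every $b$ and every $s>0$, the set $\{i:e_i^t(w_t,b)>s\}$ is a disjoint union of two prefixes of these lists.

**Nets.** Let $J=\lceil\log_2m\rceil$ and $\tau_j=2^{-j}$ for $0\le j\le J$. There is a finite set $\mathcal N_j$ such that every $\Delta$ with $\|\Delta\|\le1$ has some $n\in\mathcal N_j$ with $\max_i|\langle\Delta-n,z_i\rangle|\le\tau_j$, and
$$|\mathcal N_j|\le\min\{(2N+1)^{1/\tau_j^2},\ (5/\tau_j)^d\}.$$

For the first bound, start from $n=0$. While some $i$ violates the inequality, add $\pm\tau_jz_i$ to $n$, with the sign of $\langle\Delta-n,z_i\rangle$. Each step lowers $\|\Delta-n\|^2$ by at least $\tau_j^2$, so there are at most $\tau_j^{-2}$ steps. For the second bound, take a $\tau_j/2$-net of the unit ball in the range of $\Pi$, and use $\rho\le\tau_j/2$.

**Test sets.** A test set of scale $j$ is a set
$$\{i:e_i^t(w_t+\delta_tn,b)>s\},\qquad t<T,\quad n\in\mathcal N_j,\quad b\in\mathbb R,\quad s>0.$$
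For fixed $t$ and $n$, it is determined by the signs of $2N$ affine functions of $(b,s)$. An arrangement of $2N$ lines has at most $9N^2$ faces. Put $H_j=\ln(18N^2T(J+1)|\mathcal N_j|)$. Then
$$\sum_j\ \sum_{A\text{ of scale }j}e^{-H_j}\le\tfrac12,\qquad H_j=O(\Lambda\min\{d,\tau_j^{-2}\}).\tag{4}$$

Write $\beta(A)=\sum_{i\in A}\beta_i$. We call $\beta\ge0$ *balanced* if the following hold.

- **(B1)** $\beta(A)=|A|$ when $A$ is either class.
- **(B2)** $\sum_i(\beta_i-1)\alpha_i^ty_i=0$ and $\sum_i(\beta_i-1)\alpha_i^ty_i\Pi z_i=0$ for every $t<T$.
- **(B3)** $\beta(A)=|A|$ for every list prefix $A$ whose length is a power of two.
- **(B4)** $|A|\le2\beta(A)+39(N/m)H_j$ for every test set $A$ of scale $j$.

Conditions (B1)–(B3) consist of $R=O(d\Lambda^2/h)$ linear equations, all satisfied by $\beta=\mathbf 1$.

### 3.2 Properties of balanced weights

The first theorem shows that, near a grid solution, balanced weights cannot overlook much of the total gap.

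**Theorem 1** *Let $\beta$ be balanced. If $\|w-w_t\|\le\delta_t$, then for every $b$,*
$$\sum_ie_i^t(w,b)\le4\sum_i\beta_ie_i^t(w,b)+O\big(\Lambda\sqrt d\,\delta_tN/m\big).$$

**Proof** Let $E(s)=\{i:e_i^t(w,b)>s\}$. The left side equals $\int_0^\infty|E(s)|\,ds$. If $\max_i|\langle w-w',z_i\rangle|\le s/4$, then
$$E(s)\subseteq A:=\{i:e_i^t(w',b)>3s/4\}\subseteq E(s/2).$$
We distinguish three ranges of $s$.

For $s>8\delta_t$, take $w'=w_t$. Then $A$ is a disjoint union of two prefixes. By (B3), each prefix has weight at least half its length. So $|E(s)|\le2\beta(E(s/2))$.

For $4\tau_j\delta_t<s\le8\tau_j\delta_t$, take $w'=w_t+\delta_tn$ with a suitable $n\in\mathcal N_j$. By (B4),
$$|E(s)|\le2\beta(E(s/2))+39(N/m)H_j.$$

For $s\le4\tau_J\delta_t$, use $|E(s)|\le N$ and $\tau_J\le1/m$.

Integrating over $s$ gives
$$\sum_ie_i^t\le4\sum_i\beta_ie_i^t+\frac{\delta_tN}m\Big(4+156\sum_j\tau_jH_j\Big).$$
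The claim follows from (4) and $\sum_j\min\{d\tau_j,1/\tau_j\}\le4\sqrt d$. ∎

We now pass from grid values to all values of $C$.

**Theorem 2** *There is an absolute constant $K$ with the following property. If $\beta$ is balanced and*
$$32h^2+K\Lambda\sqrt d\,Qh/m\le\varepsilon,\tag{5}$$
*then $\beta$ is a representative set.*

**Proof** Let $(\tilde w,\tilde b)$ minimize $F_C^\beta$. Suppose first that $C_{t+1}<C\le C_t$ for some $t<T$, and put $\kappa=C/C_t\in(1-h,1]$. By (3) and (B2), there are constants $\Gamma,\Gamma'$ such that
$$F_C(w,b)=\Gamma+\tfrac12\|w-\kappa w_t\|^2+\frac CN\sum_ie_i^t(w,b),$$
$$F_C^\beta(w,b)=\Gamma'+\tfrac12\|w-\kappa w_t\|^2-\langle\xi,w\rangle+\frac CN\sum_i\beta_ie_i^t(w,b).$$
Here $\xi=\frac CN\sum_i(\beta_i-1)\alpha_i^ty_i(z_i-\Pi z_i)$. The first identity shows that $\mathrm{OPT}(C)\ge\Gamma$. By (B1), (2) and $h\ge1/N$,
$$\|\xi\|\le2C\rho\le2QB_t\rho\le hB_t/2.$$

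Let $a=\|\tilde w-\kappa w_t\|$ and $G=\frac CN\sum_i\beta_ie_i^t(\tilde w,\tilde b)$. Then $\|\tilde w-w_t\|\le a+hB_t$. All gaps vanish at $(w_t,b_t)$, so the inequality $F_C^\beta(\tilde w,\tilde b)\le F_C^\beta(w_t,b_t)$ gives
$$\tfrac12a^2+G\le\tfrac12h^2B_t^2+\tfrac12hB_t(a+hB_t).$$
It follows that $a\le2hB_t$, that $\frac12a^2+G\le2h^2B_t^2$, and that $\|\tilde w-w_t\|\le\delta_t$. Theorem 1 therefore applies:
$$F_C(\tilde w,\tilde b)-\mathrm{OPT}(C)\le\tfrac12a^2+4G+O\big(\Lambda\sqrt d\,ChB_t/m\big)\le B_t^2\big(8h^2+O(\Lambda\sqrt d\,Qh/m)\big).$$
The last step uses $C\le QB_t$. Since $B_t^2\le4\,\mathrm{OPT}(C)$, condition (5) gives (1).

It remains to treat $C\le\varepsilon/(2N)$. Let $F_0=\min_bF_C(0,b)$, which is at least $2C/N$. By (B1), the two objectives agree at $w=0$, and they differ by at most $2C\|w\|$ everywhere. The optimality conditions give $\|\tilde w\|\le C$. Hence $F_C(\tilde w,\tilde b)\le F_0+2C^2$.

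On the other hand, $F_C(w,b)\ge F_0+\frac12\|w\|^2-C\|w\|$. So $\mathrm{OPT}(C)\ge F_0-C^2/2\ge7C/(4N)$. The excess is at most $\frac52C^2\le5\varepsilon C/(4N)$, which proves (1). ∎

The second term of (5) contains the product of $h$ and $1/m$. The next section achieves both with a number of vectors that is only the sum $O(R+m)$. This is the source of the square root in our bound.

## 4 Computation of the representative set

### 4.1 Rounding under linear equations

Write (B1)–(B3) as $\mathsf A\beta=\mathsf A\mathbf 1$, where $\mathsf A$ has $R$ rows. The following procedure does not need to know the test sets.

**$\beta$ = Round($\mathsf A,m$)**

1. Set $p=(m/N)\mathbf 1$. Call coordinate $i$ *active* if $1/N\le p_i\le1-1/N$.
2. While more than $2R$ coordinates are active:
   - (a) Let $V$ be the space of vectors in $\ker\mathsf A$ supported on the active coordinates.
   - (b) Find $U\succeq0$ with range in $V$, trace $1$, and $U\preceq2\,\mathrm{diag}(U)$.
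   - (c) Take a spectral decomposition $U=\sum_l\lambda_lv_lv_l^T$. Add $u=N^{-1}\sum_l\pm\sqrt{\lambda_l}\,v_l$ to $p$, with independent uniform signs.
3. By the conic Carathéodory theorem, replace the coordinates below $1/N$ by nonnegative values, at most $R$ of them nonzero, without changing $\mathsf Ap$.
4. Return $\beta=(N/m)p$.

**Theorem 3** *Round performs at most $N^3$ iterations in expectation. Its output has at most $2m+3R$ nonzero weights and is balanced with probability at least $1/2$.*

**Proof** We first show that $U$ exists. Work on the $n>2R$ active coordinates, so that $\dim V>n/2$. Consider the matrices $2\,\mathrm{diag}(U)-U$, where $U\succeq0$ has trace $1$ and range in $V$. They form a compact convex set.

If this set misses the positive semidefinite cone, separation gives $B\succeq0$ with $v^TBv>2v^T\mathrm{diag}(B)v$ for all unit $v\in V$. After a small perturbation, $B$ is positive definite. Then $\mathrm{diag}(B)^{-1/2}B\,\mathrm{diag}(B)^{-1/2}$ is positive definite, has trace $n$, and has more than $n/2$ eigenvalues above $2$. This is impossible.

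Each step $u$ has length $1/N$ and a symmetric distribution. So during step 2 the point $p$ stays in $[0,1]^N$, and $\|p\|^2$ grows by $N^{-2}$ per iteration in expectation. This bounds the expected number of iterations.

The vector $\mathsf Ap$ never changes, which gives (B1)–(B3) and $\sum_ip_i=m$. At most $2m$ coordinates leave step 2 above $1-1/N$, at most $2R$ leave it active, and at most $R$ of the others survive step 3. This bounds the size.

For a set $A$, let $\Phi_A(p)=\exp\big(-\frac1{36}\sum_{i\in A}(p_i+p_i^2)\big)$. One iteration multiplies $\Phi_A$ by $e^{-X-Y}$, where
$$X=\tfrac1{36}\sum_{i\in A}(1+2p_i)u_i,\qquad Y=\tfrac1{36}\sum_{i\in A}u_i^2.$$
We have $|X|\le1/12$ and $0\le Y\le1/36$. By symmetry, $\mathbb EX=\mathbb EXY=0$. The condition $U\preceq2\,\mathrm{diag}(U)$ gives $\mathbb EX^2\le\frac12\mathbb EY$. Since $e^{-s}\le1-s+s^2$ for $|s|\le1$,
$$\mathbb Ee^{-X-Y}\le1-\mathbb EY+\mathbb EX^2+\mathbb EY^2\le1.$$

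So $\Phi_A$ is a nonnegative supermartingale. By Markov's inequality and (4), with probability at least $1/2$, every test set $A$ of scale $j$ ends step 2 with $\Phi_A$ at most $e^{H_j}$ times its initial value. On this event,
$$(m/N)|A|\le2p(A)+36H_j.$$
Step 3 lowers $p(A)$ by at most $1$, and $H_j\ge1$. This gives (B4). ∎

### 4.2 Combining the steps

**$\beta$ = PathSet($z,y,\Pi,\bar C,\varepsilon$)**

1. Solve the SVM at $\bar C$ and compute $Q$.
2. Set $h=\min\{\sqrt\varepsilon/8,\ d^{1/4}\sqrt{\varepsilon/Q}\}$ and $m=\lceil2K\Lambda\sqrt d\,Qh/\varepsilon\rceil$. If $h<1/N$ or $m>N$, return $\mathbf 1$.
3. Solve the SVM and its dual at $C_0,\dots,C_{T-1}$, and form $\mathsf A$.
4. Return Round($\mathsf A,m$).

Apart from sorting and linear algebra, PathSet solves $T$ convex quadratic programs and, in expectation, at most $N^3$ semidefinite programs. We treat these as solved exactly.

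**Theorem 4** *Data of numerical rank at most $d$ have a representative set of size*
$$O\Big(\Lambda^2\Big(\frac d{\sqrt\varepsilon}+\frac{d^{3/4}\,\bar C^{1/2}}{\varepsilon^{1/2}\,\mathrm{OPT}(\bar C)^{1/4}}\Big)\Big).$$
*Given $\Pi$, PathSet returns one with probability at least $1/2$.*

**Proof** The choice in step 2 satisfies (5). It also gives $m=O(1+\Lambda d^{3/4}\sqrt{Q/\varepsilon})$ and $d/h\le8d/\sqrt\varepsilon+d^{3/4}\sqrt{Q/\varepsilon}$. If $h<1/N$ or $m>N$, the whole dataset meets the stated bound. Otherwise apply Theorems 2 and 3. ∎

**Corollary 5** *Let the inputs lie in the unit ball of $\mathbb R^D$, use the kernel $\exp(-g\|x-x'\|^2)$, and let $\bar C=C'N$. For fixed $D$, $g$ and $C'$, there is a representative set of size $\tilde O(\sqrt{N/\varepsilon})$. If $\mathrm{OPT}(\bar C)=\Omega(N)$, there is one of size $\tilde O(N^{1/4}/\sqrt\varepsilon)$.*

**Proof** A feature map is $e^{-g\|x\|^2}\bigoplus_j\sqrt{(2g)^j/j!}\;x^{\otimes j}$. The squared norm of its part of degree above $q$ is $\Pr(Z>q)$, where $Z$ is Poisson with mean $2g\|x\|^2$. This is at most $2^{-q}\,\mathbb E2^Z\le2^{-q}e^{2g}$.

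So $q=O(\Lambda)$ makes the norm of this part at most $\rho$, and the numerical rank is at most $(q+1)^D$. Apply Theorem 4 with $\mathrm{OPT}(\bar C)\ge\min\{1/8,C'\}$. ∎

## 5 Datasets that need large representative sets

We now construct data on which the solution passes through exponentially many configurations as $C$ grows. Each configuration comes with its own group of vectors, which must be kept.

### 5.1 Datasets

Let $W\ge4$ and $S=\sqrt W$. For integers $k,n\ge1$, put
$$P=2^k,\qquad\gamma=\frac1{100k^2},\qquad\theta=\frac\gamma{kP},\qquad c_j=\gamma(k+1-j)2^{-j}.$$
Write $w=(u,v,x_1,\dots,x_k,\zeta_1,\dots,\zeta_n)$. Define linear forms $r_0=\gamma v$ and $r_j=x_j-c_ju$. The *fold forms* are
$$f_j^\sigma=r_j-\sigma\,(r_{j-1}-\gamma2^{-j}u),\qquad1\le j\le k,\quad\sigma=\pm1.$$
Call $w$ *folded* if $r_j=|r_{j-1}-\gamma2^{-j}u|$ for all $j$. At a folded point all fold forms are nonnegative.

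For $a=1,\dots,P$, let $v_a=(2a-1)/(2P)$, and consider a folded point with $u=1$ and $v=v_a$. By induction, $r_j$ lies in $[0,\gamma2^{-j}]$ and is an odd multiple of $\gamma/(2P)$. In particular $r_k=\gamma/(2P)$.

Let $\sigma_j(a)$ be the sign of $r_{j-1}-\gamma2^{-j}$ at this point. These signs determine $a$, because the recursion can be run backwards from $r_k$. At this point $f_j^{\sigma_j(a)}=0$ and $f_j^{-\sigma_j(a)}=2r_j\ge\gamma/P$.

Put $\bar f_a=\frac1k\sum_jf_j^{\sigma_j(a)}$. By homogeneity, at every folded point with $u>0$ and $v=v_au$,
$$\bar f_a=0,\qquad\bar f_{a'}\ge\theta u\quad(a'\ne a).\tag{6}$$
The *probe forms* are
$$f_{a,i}=\zeta_i+(\bar f_a-\theta u)/\sqrt n,\qquad1\le a\le P,\quad1\le i\le n.$$
Fold forms have gradient norm at most $2$, and probe forms at most $4$. The dataset consists of the following groups, where $e_u,e_v$ are coordinate vectors.

| Group | Vector | Label | Copies |
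|---|---|---|---|
| each fold form $f$ | $\nabla f/4$ | $+1$ | $\lfloor N/(10k)\rfloor$ |
| each probe form $f$ | $\nabla f/4$ | $+1$ | $\lfloor N/(5Pn)\rfloor$ |
| pin | $-2e_u/S$ | $-1$ | $\lfloor N/5\rfloor$ |
| driver | $-e_v/(2S)$ | $-1$ | $\lceil4WN/\bar C\rceil$ |
| origin | $0$ | $+1$ | the rest |

The pin holds $u$ near $S$, while the driver makes $v$ grow with $C$.

### 5.2 Size of their representative sets

**Theorem 6** *There is an absolute constant $c>0$ with the following property. Suppose that*
$$\varepsilon\le c,\qquad4\le W\le c\,\bar C/\Lambda^9,\qquad\bar C\le NW,\qquad4\Lambda\le d\le\bar C.$$
*Then some dataset of $N$ vectors in the unit ball of $\mathbb R^d$ has $W/2\le\mathrm{OPT}(\bar C)\le11W$, and all its representative sets have size*
$$\Omega\Big(\Lambda^{-9}\min\big\{N,\ \bar C/\varepsilon,\ d^{3/4}(\bar C/\varepsilon)^{1/2}W^{-1/4}\big\}\Big).$$

**Proof** We take $c$ sufficiently small. Implied constants are absolute and do not depend on $c$. Step 6 will choose $k$ and $n$ so that
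$$k+n+2\le d,\qquad5Pn\le N,\qquad n\le P^2W.\tag{7}$$
Then $k\le\Lambda$, and the origin has at least $N/5$ copies. We use only $C\in[\bar C/10,\bar C]$.

The *penalty* of a group is $C/N$ times its number of copies. Each probe has penalty at least $\bar C/(100Pn)$. Each fold, the pin and the origin have penalty at least $\bar C/(200k)$. The driver has a penalty $\omega$ between $4WC/\bar C$ and $5WC/\bar C$. Put $\varphi=\omega/(2S)$ and $w_\varphi=(S,\varphi,0,\dots,0)$.

*Step 1: the full solution.* First minimize $F_C$ subject to zero loss on every group except the driver. The origin and the pin force $b\ge1$ and $u\ge S$. So every feasible point has objective at least
$$\tfrac12\|w\|^2+\omega\Big(2-\frac v{2S}\Big)\ge V_0+\tfrac12\|w-w_\varphi\|^2,\qquad V_0=\tfrac12W-\tfrac12\varphi^2+2\omega.$$

The folded point with $u=S$, $v=\varphi$, all $\zeta_i=\theta S/\sqrt n$, and $b=1$ is feasible, and it attains this bound with equality. Its coordinates $x_j$ lie in $[0,3\gamma kS]$, so its squared distance from $w_\varphi$ is at most $10^{-3}W$. Hence a constrained minimizer $(w^\circ,b^\circ)$ has value between $W/2$ and $11W$, and $\|w^\circ-w_\varphi\|\le S/20$.

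Take multipliers $\nu$ for this problem, one per group. By stationarity and complementary slackness, their sum is $\|w^\circ\|^2$ plus the driver's contribution to the objective. So their sum is at most $22W$.

The probe multipliers are much smaller. Stationarity in $\zeta_i$ gives $\sum_a\nu_{a,i}=4\zeta_i^\circ$. If $\nu_{a,i}>0$, then $f_{a,i}(w^\circ)=-4(b^\circ-1)$. Feasibility gives $\bar f_a(w^\circ)\ge-4(b^\circ-1)$ and $b^\circ\ge1$. Together these yield $\zeta^\circ_i\le\theta u^\circ/\sqrt n$, so $\nu_{a,i}\le5\theta S/\sqrt n$.

Since $W\le c\bar C/\Lambda^9$ and $n\le\bar C$, each constraint multiplier is at most half the penalty of its group. The pair $(w^\circ,b^\circ)$ minimizes the Lagrangian, so for all $(w,b)$,
$$F_C(w,b)\ge F_C(w^\circ,b^\circ)+\tfrac12\sum_{\text{groups except the driver}}\text{penalty}\times\text{loss}.\tag{8}$$
In particular, $(w^\circ,b^\circ)$ also minimizes $F_C$ without constraints.

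*Step 2: consequences of (1).* Let $\beta$ be a representative set, and let $(\tilde w,\tilde b)$ minimize $F^\beta_C$. Strong convexity in $w$ gives $\|\tilde w-w^\circ\|^2\le22\varepsilon W$. Hence
$$\|\tilde w-w_\varphi\|\le S/10,\qquad\|\tilde w\|\le3S.\tag{9}$$
Let $\ell_0$ and $\ell_f$ be the losses at $(\tilde w,\tilde b)$ of the origin and of the vector of form $f$. Put $\eta=\varepsilon W/\bar C$. By (8),
$$\ell_0+\sum_{\text{folds}}\ell_f=O(k\eta),\qquad\sum_{\text{probes}}\ell_f=O(Pn\eta).\tag{10}$$

*Step 3: choice of $C$.* Suppose that $\beta$ has size less than $Pn/4$. Call a group *kept* if it has positive weight. Then for some $a>P/2$, the set $I=\{i:f_{a,i}\text{ is kept}\}$ has at most $n/2$ elements.

The vector $\tilde w(C)$ is unique. Monotonicity of subgradients gives $\langle\tilde w(C)/C-\tilde w(C')/C',\ \tilde w(C)-\tilde w(C')\rangle\le0$. Hence $\|\tilde w(C)-\tilde w(C')\|\le|C/C'-1|\,\|\tilde w(C')\|$, and $\tilde w$ is continuous in $C$.

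By (9), the ratio $\tilde v/\tilde u$ is below $1/2$ at $\bar C/10$ and above $1$ at $\bar C$. We can therefore fix $C$ such that $\tilde v=v_a\tilde u$.

*Step 4: a comparison point.* Let $\tau=\theta\tilde u/\sqrt n$. Let $p$ be the folded point with $u=\tilde u$, $v=\tilde v$, $\zeta_i=\tau$ for $i\in I$, and $\zeta_i=0$ otherwise. By (6), every kept form is nonnegative at $p$. Moreover $f_{a,i}(p)=0$ for $i\in I$, and $f_{a,i}(p)=-\tau$ for $i\notin I$.

Write $\sigma_j=\sigma_j(a)$, and let $x_j$ denote the coordinates of $p$. Define $G_k=x_k$ and $G_j=x_j+\sigma_{j+1}G_{j+1}$ for $j<k$. We have $c_j\le x_j/\tilde u\le c_j+\gamma2^{-j}$ and $c_j-2c_{j+1}=\gamma2^{-j}$. Downward induction gives
$$\gamma2^{-j}\tilde u\le G_j\le2c_j\tilde u.$$

Assign $\mu_f=\tau$ to each probe $f_{a,i}$ with $i\in I$. Assign $\mu_f=G_j-|I|\tau/(k\sqrt n)$ to each fold $f_j^{\sigma_j}$, and $\mu_f=0$ to all other forms. These numbers are nonnegative, and $\mu_f>0$ implies $f(p)=0$. By construction, $p$ and $\sum_f\mu_f\nabla f$ agree outside the coordinates $u$ and $v$.

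The fold values sum to at most $2\gamma k\tilde u$. Let $\mu=\sum_f\mu_f$. Using (7), (10) and $\theta P\le1/100$, we get
$$\mu\le W/40,\qquad\sum_f\mu_f\ell_f=O(k\sqrt n\,S\eta).\tag{11}$$

*Step 5: the subset's solution is close to $p$.* Let $4\lambda_f$ be the total multiplier of form $f$ in the weighted SVM. Put $\lambda=\sum_f\lambda_f$ and $\pi=\tilde b-1$. The vectors $\tilde w$ and $\sum_f\lambda_f\nabla f$ agree outside the coordinates $u,v$, and $\tilde w-p$ vanishes in those two coordinates. Therefore
$$\|\tilde w-p\|^2=\sum_f(\lambda_f-\mu_f)\big(f(\tilde w)-f(p)\big).$$
If $\lambda_f>0$, then $f$ is kept and has margin at most $1$, so $f(p)\ge0$ and $f(\tilde w)\le-4\pi$. For every form, $-f(\tilde w)\le4(\ell_f+\pi)$. Hence
$$\|\tilde w-p\|^2+4\pi(\lambda-\mu)\le4\sum_f\mu_f\ell_f.\tag{12}$$

Suppose that $\pi>0$. Then the origin has multiplier zero. All multipliers sum to at least $\|\tilde w\|^2$, and the positive class carries half of this sum. So $\lambda\ge\|\tilde w\|^2/8\ge W/10$, and $\lambda-\mu\ge W/20$.

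Suppose instead that $\pi\le0$. Then $|\pi|=\ell_0=O(k\eta)$. Let $q$ be the vector with $x_j=j$ and all other coordinates zero. Every fold form is at least $1$ at $q$, and every probe form is nonnegative there. So the fold values $\lambda_f$ sum to at most $\langle\tilde w,q\rangle\le3k^{3/2}S$. The probe values sum to $\sum_i\tilde\zeta_i\le3\sqrt n\,S$.

Put $\pi_+=\max\{\pi,0\}$ and $X=\sqrt n\,\eta/(\theta^2S)$. In both cases, (11) and (12) give
$$\|\tilde w-p\|^2+W\pi_+=O(k^3\sqrt n\,S\eta)=O(k^3X\theta^2W).\tag{13}$$

Now sum $\ell_f\ge-f(\tilde w)/4-\pi$ over the probes $f_{a,i}$ with $i\notin I$. There are at least $n/2$ of them, each equals $-\tau$ at $p$, and the sum of their gradients has norm at most $4\sqrt n$. Thus
$$\tfrac1{10}\theta S\sqrt n\le\sum_{\text{probes}}\ell_f+\sqrt n\,\|\tilde w-p\|+n\pi_+.$$
Divide by $\theta S\sqrt n$, and use (10), (13) and $\theta\sqrt n\le S$. This gives $\frac1{10}=O(X+\sqrt{k^3X}+k^3X)$, so $X=\Omega(k^{-3})$.

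We have shown that, for an absolute constant $c_1>0$, a representative set of size less than $Pn/4$ can exist only if
$$P^2\sqrt n\ge\frac{c_1\bar C}{\varepsilon\Lambda^9S}=:2E.\tag{14}$$

*Step 6: choice of $k$ and $n$.* For small $c$ we have $E\ge200S$ and $N\ge\bar C/W\ge20$. Let
$$M=\tfrac15\min\{N,\ ES,\ d^{3/4}\sqrt E\}\ge4.$$
Let $P$ be the smallest power of two that is at least $\max\{2,\ 2M/d,\ (M/W)^{1/3}\}$, and let $n=\lfloor M/P\rfloor$. Then $P\le M$, $Pn\ge M/2$ and $n\le d/2$, and (7) holds. Furthermore,
$$(P^2\sqrt n)^2\le P^3M\le\max\{64M,\ 64M^4/d^3,\ 8M^2/W\}\le E^2.$$
So (14) fails, and every representative set has size at least $Pn/4\ge M/8$. ∎

The upper and lower bounds now combine.

**Corollary 7** *Assume the hypotheses of Theorem 6 and $\bar C\ge\varepsilon N$. Consider the datasets of $N$ vectors in the unit ball of $\mathbb R^d$ with $W/2\le\mathrm{OPT}(\bar C)\le11W$. Up to powers of $\Lambda$, the worst-case size of a smallest representative set is*
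$$\min\big\{N,\ d^{3/4}(\bar C/\varepsilon)^{1/2}W^{-1/4}\big\}.$$

**Proof** Since $d\le\bar C$ and $W\le\bar C$, the first term in Theorem 4 is at most a constant times the second. The whole dataset is always a representative set. Theorem 6 gives the lower bound, because $N\le\bar C/\varepsilon$. ∎

## 6 Discussion

Nandan et al. (2013) observed that one weighted subset can serve a whole search over $C$. Theorem 4 shows that a small such subset exists for all data of low numerical rank, with no assumption on the dual solution. For $\bar C=N$, small constant $\varepsilon$ and logarithmic dimension, preserving the objective can require all but one of the vectors. Preserving the solutions for all $C\le\bar C$ requires only about $\sqrt N$, and this is best possible in the worst case.

The results have three limits.

- PathSet solves the full problem at many values of $C$. We do not claim that it speeds up training, and we report no experiments. Whether sets of this size can be found in nearly linear time is open.
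- The lower bound uses the linear kernel in dimension at least $4\Lambda$. Smaller sets may exist in constant dimension or for the Gaussian kernel.
- The lower bound concerns the objective value of the subset's own solution. It does not cover procedures that modify that solution afterwards, or that change the weights with $C$.

## References

- M. Alishahi and J. M. Phillips. No dimensional sampling coresets for classification. ICML, 2024.
- N. Bansal. On a generalization of iterated and randomized rounding. STOC, 2019.
- N. Bansal and S. Garg. Algorithmic discrepancy beyond partial coloring. STOC, 2017.
- A. Blum, S. Har-Peled and B. Raichel. Sparse approximation via generating point sets. SODA, 2016. arXiv:1507.02574.
- R. R. Curtin, S. Im, B. Moseley, K. Pruhs and A. Samadian. On coresets for regularized loss minimization. arXiv:1905.10845, 2019.
- B. Gärtner and M. Jaggi. Coresets for polytope distance. SoCG, 2009.
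- B. Gärtner, M. Jaggi and C. Maria. An exponential lower bound on the complexity of regularization paths. Journal of Computational Geometry, 2012. arXiv:0903.4817.
- J. Giesen, J. Müller, S. Laue and S. Swiercy. Approximating concavely parameterized optimization problems. NIPS, 2012.
- T. Hastie, S. Rosset, R. Tibshirani and J. Zhu. The entire regularization path for the support vector machine. JMLR, 2004.
- V. Klee and G. J. Minty. How good is the simplex algorithm? Inequalities III, 1972.
- Y. Li, H. Lin and D. P. Woodruff. The $\ell_p$-subspace sketch problem in small dimensions with applications to support vector machines. SODA, 2023.
- T. Mai, C. Musco and A. B. Rao. Coresets for classification: simplified and strengthened. NeurIPS, 2021.
- J. Mairal and B. Yu. Complexity analysis of the Lasso regularization path. ICML, 2012.
- A. Munteanu, C. Schwiegelshohn, C. Sohler and D. P. Woodruff. On coresets for logistic regression. NeurIPS, 2018.
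- M. Nandan, P. P. Khargonekar and S. S. Talathi. Fast SVM training using approximate extreme points. arXiv:1304.1391, 2013.
- I. W. Tsang, J. T. Kwok and P.-M. Cheung. Core vector machines: fast SVM training on very large data sets. JMLR, 2005.
- M. Tukan, C. Baykal, D. Feldman and D. Rus. On coresets for support vector machines. arXiv:2002.06469, 2020.
- T. Zhang. Covering number bounds of certain regularized linear function classes. JMLR, 2002.
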